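# Planning in Low-Rank POMDPs Without a Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour proved that a near-optimal policy for a Partially Observable MDP (POMDP) can be computed in time exponential only in the size $r$ of its multiplicity automaton. Their proof finds a basis of the Hankel matrix, converts it to a barycentric spanner, and solves a grid MDP in the resulting coordinates.

We give a short proof that needs none of these steps. Our algorithm combines value vectors and discards any vector that is close to one it already has. It never computes the rank, which enters only through a volume bound on the number of vectors kept. The loss guarantee also improves, from $\epsilon/(1-\gamma)^4$ to $\epsilon/(1-\gamma)^2$.

## 1 Introduction

POMDPs model an agent that must act without seeing the state of its environment. Even approximate planning in this model is hard (Lusena et al. [2001]), so one looks for parameters that control its cost. One such parameter is the rank $r$ of the predictive state representation (PSR) of Littman et al. [2001]. It never exceeds the number of states and can be far smaller.

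Even-Dar et al. [2005] identified $r$ with the size of a multiplicity automaton representing the POMDP. Their main result (Theorem 6.1 there) is that an $\epsilon/(1-\gamma)^4$-optimal policy can be computed in time polynomial in the size of the POMDP and in $(2r/\epsilon)^r$. We know of no other proof than theirs, which has three stages. It builds a basis of states and tests, following Beimel et al. [2000]. It then improves this basis by the method of Awerbuch and Kleinberg [2004], so that every belief has small coefficients. Finally, it solves an MDP on a grid of coefficients and applies known error bounds for state aggregation and for greedy policies.

Our contribution is a proof of this theorem, with a different algorithm, from one volume comparison and one induction. No earlier theorem on planning or automata is used. The reason less is needed is that a grid requires good coordinates, whereas a list of well-separated vectors does not. The value vectors of all plans lie in a bounded part of an $r$-dimensional subspace. A list of them without near-duplicates is therefore short, whether or not we know the subspace.

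One difficulty remains. With $m$ possible signals, a value vector is a sum of $m$ terms, and the partial sums must be pruned as well. Adding the terms one at a time incurs $m$ pruning errors. This calls for a tolerance of $\epsilon/m$ and puts $m^r$ into the running time. We instead add the terms along a balanced binary tree, and prune each block of signals with a tolerance *proportional to its probability*, separately in each state. These probabilities sum to one on every level of the tree, so a whole level costs a single pruning error.

Most of the ingredients are known. Value vectors and their recursion are due to Smallwood and Sondik [1973]. Pruning partial sums is the incremental pruning method of Zhang and Liu (see Cassandra et al. [1997]). James et al. [2004] extended it to PSRs, using the fact that the value of a plan is linear in the predictions. Varakantham et al. [2007] prune value vectors with a tolerance. Trimmed lists and balanced merging are familiar from approximation schemes for knapsack (Ibarra and Kim [1975], Chan [2018]), and McMahan [2024] rounds partial sums inside a Bellman update for constrained MDPs. The volume comparison is the standard packing bound. Hsu et al. [2007] bound the planning time by the $\ell_1$ covering number of the reachable beliefs, but $r$ does not control that number, since distant beliefs may make identical predictions. What we add is the probability-weighted pruning rule, and the observation that it yields the rank bound with no change of representation.

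Section 2 sets up the model, and Section 3 records the one property of the automaton that we need. Section 4 contains the algorithm and its analysis.

## 2 Model

Inequalities and absolute values of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\lambda$ for the empty string.

### 2.1 Partially Observable Markov Decision Processes

A POMDP is given by the following data.

- Finite sets $S$ of states and $A$ of actions, with $n=|S|$.
- A finite set $Z=O\times R$ of signals, with $m=|Z|$. A signal $z$ consists of an observation and a reward $\rho(z)\in[0,1]$.
- For each $a\in A$ and $z\in Z$, a nonnegative $n\times n$ matrix $\mu_{a,z}$. Its $(s,s')$ entry is the probability that action $a$ in state $s$ produces signal $z$ and next state $s'$. Thus $\sum_z\mu_{a,z}\mathbf 1=\mathbf 1$.
- A discount factor $\gamma\in(0,1)$.

A *belief* $b$ is a distribution over $S$. A policy $\pi$ chooses actions, possibly at random, from the initial belief and the history. Its value $V^\pi(b)$ is the expectation of $\sum_{t\ge0}\gamma^t\rho(z_t)$ when the initial state is drawn from $b$. Let $V^*(b)=\sup_\pi V^\pi(b)$. The policy $\pi$ is *$\eta$-optimal* if $V^\pi(b)\ge V^*(b)-\eta$ for every $b$.

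### 2.2 Plans and Value Vectors

A *plan* $\tau$ is a finite decision tree. It either stops at once, or takes an action $a$ and continues with a plan $\tau_z$ on signal $z$. Its *value vector* $v_\tau\in\mathbb R^S$ lists, for each initial state, $1-\gamma$ times the expected discounted reward collected before stopping. The plan that stops at once has vector $0$. For any other plan, conditioning on the first step gives

$$v_\tau=\sum_{z}F_{a,z}(v_{\tau_z}),\qquad\text{where}\quad F_{a,z}(v)=\mu_{a,z}\big((1-\gamma)\rho(z)\mathbf 1+\gamma v\big). \tag{1}$$

A policy cut off after $H$ steps becomes a plan once its initial belief and coin flips are fixed. Cutting it off loses at most $\gamma^H/(1-\gamma)$ in value. Averaging over the coins and letting $H\to\infty$ gives

$$(1-\gamma)V^*(b)\le\sup_\tau\, b\cdot v_\tau. \tag{2}$$

## 3 Multiplicity Automata and the Span of the Tests

A *test* is a finite, possibly empty, sequence $t=a_1z_1\cdots a_kz_k$. Let $\mathbf P(t|s)$ be the probability of seeing its signals when its actions are played from state $s$. As a vector indexed by states,

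$$\mathbf P(t|\cdot)=\mu_{a_1,z_1}\cdots\mu_{a_k,z_k}\mathbf 1.$$

Let $W\subseteq\mathbb R^S$ be the span of these vectors.

In Even-Dar et al. [2005, Section 4], the size $r$ of the multiplicity automaton is the rank of the Hankel matrix $(\mathbf P(t|h))$. The columns of this matrix are indexed by tests, and its rows by histories $h$, which include all the initial states. It contains $(\mathbf P(t|s))$ as a submatrix. Moreover, $W$ contains $\mathbf 1$ and is mapped into itself by each $\mu_{a,z}$. Hence

$$\dim W\le r\qquad\text{and}\qquad F_{a,z}(W)\subseteq W. \tag{3}$$

## 4 Planning Algorithm

Let $\ell=\lceil\log_2m\rceil$. After adding dummy signals with $\mu_{a,z}=0$ and $\rho(z)=0$, we identify the signals with $\{0,1\}^\ell$. This changes neither the values nor $W$. For a binary string $y$ of length at most $\ell$, let

$$p_{a,y}=\sum_{z\text{ begins with }y}\mu_{a,z}\mathbf 1.$$

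This vector gives, for each state, the probability that action $a$ produces a signal beginning with $y$. In particular,

$$p_{a,\lambda}=\mathbf 1,\qquad p_{a,y}=p_{a,y0}+p_{a,y1}\quad\text{for }|y|<\ell. \tag{4}$$

### 4.1 The Algorithm

The algorithm keeps a list $L_{a,y}$ of vectors for each pair $(a,y)$. The root lists $L_{a,\lambda}$, for $a\in A$, are one shared list, called $\Gamma$.

To *offer* a vector $x$ to $L_{a,y}$ means to append it, unless the list already has an entry $u$ with

$$|x-u|\le\delta\,p_{a,y},\qquad\text{where }\delta=\frac{\epsilon}{\ell+1}.$$

Entries are never removed. An appended entry stores $a$ and pointers to the entries from which it was formed.

---

**Algorithm 1: Planning**

**Input:** a POMDP and $\epsilon\in(0,1]$.

Start with $\Gamma=\{0\}$ and all other lists empty. Make each of the following offers once, in any order, until none remains:

1. For $a\in A$, $z\in\{0,1\}^\ell$ and $v\in\Gamma$, offer $F_{a,z}(v)$ to $L_{a,z}$.
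2. For $a\in A$, $|y|<\ell$, $u\in L_{a,y0}$ and $u'\in L_{a,y1}$, offer $u+u'$ to $L_{a,y}$.

**Output:** the policy that, given an initial belief $b$, picks $v\in\Gamma$ maximizing $b\cdot v$, follows the plan of $v$, and then acts arbitrarily.

---

The *plan of $v$* is read from the pointers. The plan of the initial entry $0$ stops at once. For any other $v\in\Gamma$, following the pointers to the leaves expresses $v$ as $\sum_zF_{a,z}(v_z)$, where each $v_z$ is an earlier entry of $\Gamma$. The plan of $v$ plays $a$ and, on signal $z$, continues with the plan of $v_z$. By (1), each entry of $\Gamma$ is exactly the value vector of its plan.

The main theorem is the following.

**Theorem 4.1** *Let a POMDP be represented by a multiplicity automaton of size $r$, and let $0<\epsilon\le1$. Algorithm 1 outputs a policy that is $\frac{\epsilon}{(1-\gamma)^2}$-optimal, and hence $\frac{\epsilon}{(1-\gamma)^4}$-optimal. The number of arithmetic steps it takes is*

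$$O\!\left(|S|^2|A||O|^2|R|^2\left(\frac{2r}{\epsilon}\right)^{3r}\right).$$

For $\epsilon>1$ every policy meets the guarantee.

### 4.2 Algorithm Analysis

The first lemma shows that the lists stay short. The second shows that $\Gamma$ nevertheless approximates every plan.

**Lemma 4.2** *No list ever has more than $N=(1+1/\delta)^r$ entries. In particular, Algorithm 1 terminates.*

**Proof:** Every entry of $L_{a,y}$ lies in the compact convex set

$$K_{a,y}=\{w\in W:\ 0\le w\le p_{a,y}\}.$$

This holds initially. Rule 1 preserves it by (3), and because $0\le v\le\mathbf 1$ implies $0\le F_{a,z}(v)\le\mu_{a,z}\mathbf 1$. Rule 2 preserves it by (4).

Fix a list and drop the subscripts. The translates $u+\delta K$, for $u\in L$, are pairwise disjoint. Indeed, $u+\delta w=u'+\delta w'$ with $w,w'\in K$ gives $|u-u'|=\delta|w-w'|\le\delta p$, so the later of $u,u'$ would not have been appended. By convexity, all these translates lie in $(1+\delta)K$.

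Let $d\le r$ be the dimension of the span of $K$. If $d=0$, then $|L|\le1$. Otherwise $K$, being convex and containing $0$, has positive volume in its span. Comparing volumes gives $|L|\,\delta^d\le(1+\delta)^d$. $\square$

**Lemma 4.3** *Let $c=\epsilon/(1-\gamma)$. At termination, for every plan $\tau$ there is a $v\in\Gamma$ with $|v-v_\tau|\le c\mathbf 1$.*

**Proof:** Note that once $x$ has been offered to $L_{a,y}$, that list has an entry within $\delta p_{a,y}$ of $x$.

We use induction on the depth of $\tau$. For the plan that stops at once, take $v=0$. Otherwise let $a$ be the first action of $\tau$, and for each $z$ choose $v_z\in\Gamma$ with $|v_z-v_{\tau_z}|\le c\mathbf 1$. Consider the partial sums

$$x_y=\sum_{z\text{ begins with }y}F_{a,z}(v_{\tau_z}).$$

Working from the leaves to the root, we find entries $u_y\in L_{a,y}$ such that

$$|u_y-x_y|\le(c-|y|\delta)\,p_{a,y}. \tag{5}$$

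At a leaf $z$, the vector $F_{a,z}(v_z)$ was offered, and

$$|F_{a,z}(v_z)-x_z|=\gamma\,|\mu_{a,z}(v_z-v_{\tau_z})|\le\gamma c\,p_{a,z}.$$

Some entry is therefore within $(\gamma c+\delta)p_{a,z}$ of $x_z$. This is (5), because $(1-\gamma)c=(\ell+1)\delta$.

At an inner node $y$, the vector $u_{y0}+u_{y1}$ was offered. Adding (5) for the two children and using (4),

$$|u_{y0}+u_{y1}-x_y|\le\big(c-(|y|+1)\delta\big)\,p_{a,y}.$$

An entry within $\delta p_{a,y}$ of this offer satisfies (5).

At the root we have $x_\lambda=v_\tau$ and $p_{a,\lambda}=\mathbf 1$, so we may take $v=u_\lambda$. $\square$

**Proof of Theorem 4.1:** Let $\pi$ be the output policy. Rewards are nonnegative, so $\pi$ earns at least as much as the plan it follows. By Lemma 4.3 and (2), every belief $b$ satisfies

$$(1-\gamma)V^\pi(b)\ \ge\ \max_{v\in\Gamma}b\cdot v\ \ge\ \sup_\tau b\cdot v_\tau-c\ \ge\ (1-\gamma)V^*(b)-c.$$

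Thus $\pi$ is $\epsilon/(1-\gamma)^2$-optimal.

For the running time, keep the pending offers in a queue. There are fewer than $4m|A|$ pairs $(a,y)$, and by Lemma 4.2 each accounts for at most $N^2$ offers. An offer takes $O(n^2)$ steps to form and $O(nN)$ steps to compare with the list. Since $N\le((\ell+2)/\epsilon)^r$, the total is

$$O\!\left(n^2|A|\,m\left(\frac{\ell+2}{\epsilon}\right)^{3r}\right). \tag{6}$$

Finally, $e^x\ge ex$ gives $2^{t/3}\ge t/2$ for $t\ge0$. Taking $t=(\ell+2)/r$ yields

$$(\ell+2)^{3r}\le 2^{\ell+2}(2r)^{3r}\le8m\,(2r)^{3r},$$

which gives the stated bound. $\square$

### 4.3 Remarks

The proof is complete. The following remarks concern only the form of the policy and of the time bound.

**Logarithmic rank.** For fixed $m$ and $\epsilon$, the bound (6) is $n^2|A|\,2^{O(r)}$. It is therefore polynomial when $r=O(\log n)$.

**Size of the numbers.** The plans in $\Gamma$ have depth less than $N$. On rational input, all numbers thus have length polynomial in $N$ and the input length. The bit complexity is again a polynomial times $(2r/\epsilon)^{O(r)}$.

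**A stationary policy.** A standard argument (see Hauskrecht [2000]) gives the same guarantee for a map from beliefs to actions. Let $U(b)=\max_{v\in\Gamma}b\cdot v$. At the current belief $b$, play the first action of a maximizing entry, or any action if that entry is $0$. By (1),

$$U(b)\le\mathbf E\big[(1-\gamma)\rho(z)+\gamma U(b')\big],$$

where $b'$ is the next belief. Iterating shows that this policy also has value at least $U(b)/(1-\gamma)$.

**A sum in place of a product.** Lemma 6.2 of Even-Dar et al. [2005] states the time as a polynomial *plus* $(2r/\epsilon)^{3r}$. Indexing the lists gives that form too, with a larger polynomial.

Within one list, call $u$ and $x$ *$\theta$-close* if $|u-x|\le\theta p$, and let $\eta=\sqrt\delta$. File each new entry under an $\eta$-close *leader*. If there is none, make it a leader, filed under itself. As in Lemma 4.2, there are at most $(1+1/\eta)^r$ leaders.

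An offer $x$ need only be compared with the leaders, and with the entries whose leader is $2\eta$-close to $x$. For those entries $u$, and for $B=\{w\in W:|w|\le p/2\}$, the sets $u+\delta B$ are disjoint and lie in $x+(6\eta+\delta)B$. So there are at most $(1+6/\eta)^r$ of them, and the total time is

$$O\big(n^2|A|m\,(2/\delta)^{2r}(7/\eta)^r\big)=O\big(n^2|A|m\,(4/\delta)^{5r/2}\big).$$

Applying $t\le2^t$ with $t=2(\ell+1)/r$ bounds this by $O\big(P\,(2r/\epsilon)^{5r/2}\big)$, where $P=n^2|A|m^6$. This is $O\big(P^6+(2r/\epsilon)^{3r}\big)$.
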